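# A Least-Squares Hermitian and Skew-Hermitian Splitting Method for General Nonsingular Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Bai, Golub, and Ng for the Hermitian/skew-Hermitian splitting (HSS) iteration assumes that the Hermitian part $H$ of $A=H+S$ is positive definite, and its bound is governed by the condition number of $H$. We give a least-squares variant that converges for every nonsingular $A$, provided that an interval $[\mu,L]$ containing the spectrum of $H$ is known. A step needs one shifted solve with $H$ and two shifted solves with $S$. Given also a positive lower bound $s$ for the smallest singular value of $A$, the convergence factor is an explicit function of $\mu$, $L$, and $s$. For $\mu>0$ this factor never exceeds the optimized HSS bound, and it is strictly smaller when $s\ge2\mu$. For positive semidefinite $H$ and exact values of $L$ and $s$, the number of steps per digit is $O(1+\sqrt{\|H\|\,\|A^{-1}\|})$, whereas the HSS bound involves $\sqrt{\|H\|\,\|H^{-1}\|}$. In the definite and the indefinite case alike, we prove that no method that forms its iterates by alternately applying functions of $H$ and of $S$ has a smaller factor per alternation, in the worst case over all dimensions. We also treat inexact solves and a convection-diffusion model problem.

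**Key words.** non-Hermitian matrix, splitting, indefinite Hermitian part, smallest singular value, optimal convergence factor

**AMS subject classifications.** 65F10, 65F08, 15A45

## 1. Introduction

We consider the iterative solution of

$$Ax=b,\qquad A\in\mathbb C^{n\times n}\ \text{nonsingular},\tag{1.1}$$

by methods that treat the two parts $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$ separately. The solution is denoted by $x_\star$, the Euclidean and spectral norms by $\|\cdot\|$, and the semidefinite order by $\preceq$.

The basic method of this kind is the HSS iteration of Bai, Golub, and Ng [3],

$$(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\qquad(\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.$$

Suppose that $H$ is positive definite, with extreme eigenvalues $\mu$ and $L$. Their main theorem [3, Theorem 2.2 and Corollary 2.3] bounds the convergence factor, for every $\alpha>0$, by $\sigma(\alpha)=\max_{\lambda\in\lambda(H)}|\alpha-\lambda|/(\alpha+\lambda)$. The bound is smallest at $\alpha^*=\sqrt{\mu L}$, where

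$$\sigma(\alpha^*)=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.\tag{1.2}$$

This number tends to 1 as $\mu\to0$, even if $A$ stays well conditioned.

The theorem has been extended in several directions. For semidefinite $H$, Bai, Golub, and Li [2] characterized when the iteration converges. Saddle point systems were studied in [4, 17]. For such block systems there are also accelerated methods that exploit the singular values of the coupling block; see, e.g., [15]. Variants with two shifts [12, 19, 20] have bounds that can improve on (1.2) through the extreme singular values of $S$. The method of Concus, Golub, and Widlund [7, 18] is fast when $S$ is small relative to $H$. Chen and Wei [6] reach the order $\sqrt{L/\mu}$ of steps without solving systems with $H$. Closest to our construction is the work of Ghoussoub and Moradifam [9], who apply the conjugate gradient (CG) method to normal equations weighted by $H^{-1}$ or by a resolvent of $H$. Their condition number estimates concern the weight $H^{-1}$, are at least $L/\mu$, and depend on the singular values of $S$. Preconditioners for the normal equations of advection-diffusion problems are studied in [14].

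In this paper we remove the definiteness assumption and let the smallest singular value $\sigma_{\min}(A)$ enter the rate. Throughout, $\mu$, $L$, and $s$ are real numbers with

$$\mu I\preceq H\preceq LI,\qquad -L\le\mu<L,\qquad s>0.\tag{1.3}$$

The condition $\mu\ge-L$ is only a normalization, since (1.1) may be multiplied by $-1$. Define $t>0$ and four angles by

$$t^2=\max\{\mu L,\ (s-\mu)(s+L)\},\qquad\theta_-=\arctan\frac\mu t,\qquad\theta_+=\arctan\frac Lt,$$

$$\phi=\tfrac12(\theta_+-\theta_-),\qquad\psi=\tfrac12(\theta_++\theta_-),$$

and put

$$r=\tan\phi,\qquad\delta=\frac{1-r}{1+r}\cos2\psi,\qquad\beta=t\sqrt{\frac{1-\delta}{1+\delta}}.$$

Equivalently, $r$ is the root in $(0,1)$ of

$$\frac1r-r=\frac{2(t^2+\mu L)}{t(L-\mu)}.\tag{1.4}$$

The method uses the two matrices

$$W=(t^2-\mu L)I+(\mu+L)H,\qquad P=\frac{\beta^2I-S^2}{\beta^2+t^2},\tag{1.5}$$

which are both Hermitian positive definite.

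**The least-squares HSS (LSHSS) iteration method.** *Choose $x^{(0)}$, and set $x^{(-1)}=x^{(0)}$ and $\omega_1=1$. For $k\ge0$, compute*

$$\begin{cases}Wy^{(k)}=b-Ax^{(k)},\\ Pz^{(k)}=A^*y^{(k)},\\ x^{(k+1)}=x^{(k-1)}+\omega_{k+1}\big(x^{(k)}+z^{(k)}-x^{(k-1)}\big).\end{cases}\tag{1.6}$$

*For $k\ge1$, the stationary version takes $\omega_{k+1}=1+r^2$, and the Chebyshev version takes $\omega_{k+1}=(1+r^2)(1+r^{2k})/(1+r^{2k+2})$.*

Thus (1.6) is the classical acceleration of Golub and Varga [10], applied to weighted normal equations of the type proposed in [9]. Our contribution is the pairing of $W$ with $P$, the choice of the parameters, and the exact analysis.

We prove that the stationary version converges for every $s>0$, and that its convergence factor equals $r$ if $s\le\sigma_{\min}(A)$. When $\mu>0$ we have $r\le\sigma(\alpha^*)$, and for $\mu\ll s\ll L$ the guaranteed number of steps falls by a factor of about $\frac12\sqrt{s/\mu}$. For every nonsingular $A$ with $H\succeq0$, exact spectral bounds give $O(\sqrt{\kappa(A)})$ steps per digit, where $\kappa(A)=\|A\|\|A^{-1}\|$. For comparison, methods restricted to products with $A$ and $A^*$ need order $\kappa(A)$ products per digit on general systems [8].

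We also prove that $r$ is the exact optimal worst-case factor for a class of splitting methods that includes HSS with variable shifts and Krylov acceleration. Our bound uses no information on $\|S\|$, so the bounds of [7, 12, 18] can be better when $S$ is small.

Section 2 contains the convergence theorem, and section 3 the matching lower bound. Inexact solves and the cost of a step are discussed in section 4. Section 5 treats a model problem, and section 6 concludes. Two scalar inequalities are proved in the appendix.

## 2. Convergence analysis of the LSHSS iteration

We first check that the method is well defined. With $\Gamma=\sqrt{(t^2+\mu^2)(t^2+L^2)}$, the addition formulas give

$$\cos2\phi=\frac{t^2+\mu L}{\Gamma},\qquad\sin2\phi=\frac{t(L-\mu)}{\Gamma},\qquad\cos2\psi=\frac{t^2-\mu L}{\Gamma}.$$

The definition of $t$ implies $t^2\ge\mu L$ and

$$t^2+\mu L\ge s(s+L-\mu)>0.\tag{2.1}$$

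Together with (1.3), this shows that $0<\phi<\pi/4$ and $0\le\psi\le\pi/4$. Hence $0<r<1$, $0\le\delta<1$, and (1.4) holds. Also, $P\succ0$ and

$$W=t^2I+H^2+(H-\mu I)(LI-H)\succ0.\tag{2.2}$$

We write

$$N=A^*W^{-1}A,\qquad\gamma=\sin2\phi=\frac{2r}{1+r^2}<1.$$

The following lemma expresses a bound on $\sigma_{\min}(A)$ in terms of $H$ and $S$. It restates the Jordan–Wielandt description of the singular values.

**Lemma 2.1.** *Let $s>0$ and $\eta>0$. Then $\sigma_{\min}(A)\ge s$ if and only if there is an $n$-dimensional subspace of pairs $(u,v)\in\mathbb C^n\times\mathbb C^n$ on which*

$$2\operatorname{Re}v^*Su\ge\eta^{-1}u^*(sI-H)u+\eta\,v^*(sI+H)v.\tag{2.3}$$

*Proof.* Replacing $(u,v)$ by $(\eta^{1/2}u,\eta^{-1/2}v)$, we may assume that $\eta=1$. Under the unitary change of variables $f=(u+v)/\sqrt2$, $g=(u-v)/\sqrt2$, we have

$$2\operatorname{Re}f^*Ag=u^*Hu-v^*Hv+2\operatorname{Re}v^*Su.$$

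So (2.3) says that $2\operatorname{Re}f^*Ag\ge s(\|f\|^2+\|g\|^2)$. The left side is the quadratic form of $\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$, whose $n$th largest eigenvalue is $\sigma_{\min}(A)$. The Courant–Fischer theorem completes the proof. ∎

The next lemma is the core of the analysis.

**Lemma 2.2.** *Let $A$ be nonsingular and let (1.3) hold. Then $N\preceq(1+\gamma)P$. If $s\le\sigma_{\min}(A)$, then also $N\succeq(1-\gamma)P$.*

*Proof.* Dividing $A$, $\mu$, $L$, and $s$ by $t$ leaves $N$, $P$, and $\gamma$ unchanged, so we assume that $t=1$. Put

$$a=\tan(\tfrac\pi4-\phi)\in(0,1),\qquad c=\tan(\tfrac\pi4-\psi)\in[0,1],\qquad J=1+c^2.$$

Then $a=(1-r)/(1+r)$, and

$$\cos2\phi=(1+\gamma)a,\qquad\sin2\psi=\frac{1-c^2}J,\qquad\cos2\psi=\frac{2c}J,\qquad\delta=\frac{2ac}J.\tag{2.4}$$

Since $\mu=\tan(\psi-\phi)$ and $L=\tan(\psi+\phi)$, we also have

$$\mu=\frac{a-c}{1+ac},\qquad L=\frac{1-ac}{a+c}.\tag{2.5}$$

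In Steps 1 and 2 we assume that $\lambda(H)\subseteq\{\mu,L\}$. Subscripts $-$ and $+$ on a vector denote its orthogonal projections onto $\ker(H-\mu I)$ and $\ker(H-LI)$, respectively.

*Step 1: the upper bound.* Fix $x$ and put $w=Sx$. Define

$$E=\|x\|^2+\|w\|^2,\qquad Z_\pm=\|w_\pm\|^2-\|x_\pm\|^2,\qquad Z=Z_++Z_-,\qquad R_\pm=2\operatorname{Re}x_\pm^*w_\pm.$$

Because $S$ is skew-Hermitian, $R_++R_-=0$. By (2.2), $W=I+H^2$, and so

$$2x^*Nx=2\sum_\pm\|\sin\theta_\pm\,x_\pm+\cos\theta_\pm\,w_\pm\|^2=E+\sum_\pm\big(Z_\pm\cos2\theta_\pm+R_\pm\sin2\theta_\pm\big).$$

We insert $\theta_\pm=\psi\pm\phi$ and use $\cos2\psi\cos2\phi=(1+\gamma)\delta$. Together with the definition of $P$, this gives

$$2x^*Nx=E+(1+\gamma)\delta Z+\gamma\Theta,\qquad2x^*Px=E+\delta Z,$$

where $\Theta=(Z_--Z_+)\sin2\psi+(R_+-R_-)\cos2\psi$. By (2.4),

$$\begin{aligned}J(E-\Theta)&=2\|w_+-cx_+\|^2+2\|x_-+cw_-\|^2,\\ J(E+\Theta)&=2\|x_++cw_+\|^2+2\|w_--cx_-\|^2.\end{aligned}$$

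The first identity gives $2x^*((1+\gamma)P-N)x=\gamma(E-\Theta)\ge0$, which is the upper bound. The second gives

$$2x^*(N-(1-\gamma)P)x=\gamma(E+\Theta+2\delta Z)=\frac{2\gamma}J\,\Phi,$$

where

$$\Phi=\|x_++cw_+\|^2+\|w_--cx_-\|^2+2ac\,Z.\tag{2.6}$$

*Step 2: the lower bound.* Let $s\le\sigma_{\min}(A)$. We must show that $\Phi\ge0$, which is clear if $c=0$.

If $c>0$, then $t^2>\mu L$, and so $(s-\mu)(s+L)=1$. Put $\eta=s-\mu=1/(s+L)>0$, so that $\eta(\eta+\mu+L)=1$. For this $\eta$, the right side of (2.3) equals

$$\|u\|^2+\|v\|^2-\frac{L-\mu}\eta\|u_+\|^2-(L-\mu)\eta\,\|v_-\|^2.$$

By Lemma 2.1, (2.5), and Lemma A.1, there is an $n$-dimensional subspace $\mathcal X$ on which

$$2\operatorname{Re}v^*Su\ge\|u\|^2+\|v\|^2-\frac{J\|u_+\|^2}{c(c+2a)}-\frac{J\|v_-\|^2}{1+2ac}.\tag{2.7}$$

If $(u,v)\in\mathcal X$ and $u=cv$, then (2.7) becomes

$$0\ge J\Big(\frac{2a}{c+2a}\|v_+\|^2+\frac{2ac}{1+2ac}\|v_-\|^2\Big),$$

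so $u=v=0$. Hence the map $(u,v)\mapsto u-cv$ is a bijection from $\mathcal X$ onto $\mathbb C^n$.

Choose $(u,v)\in\mathcal X$ with $x=u-cv$. Put $x'=cu+v$, and define $y$ by $w=x'+Jy$. Then

$$x+cw=J(u+cy),\qquad w-cx=J(v+y).$$

Moreover, $\|x\|^2+\|x'\|^2=J(\|u\|^2+\|v\|^2)$, and $S^*=-S$ gives

$$\operatorname{Re}\,(x')^*w=\operatorname{Re}\,(cu+v)^*S(u-cv)=J\operatorname{Re}v^*Su.$$

These identities and (2.7) yield

$$\begin{aligned}Z&=\|w-x'\|^2+2\operatorname{Re}\,(x')^*w-\|x'\|^2-\|x\|^2\\&=J^2\|y\|^2+J\big(2\operatorname{Re}v^*Su-\|u\|^2-\|v\|^2\big)\\&\ge J^2\Big(\|y\|^2-\frac{\|u_+\|^2}{c(c+2a)}-\frac{\|v_-\|^2}{1+2ac}\Big).\end{aligned}$$

Substituting in (2.6), we obtain

$$\begin{aligned}\frac\Phi{J^2}&\ge\|u_++cy_+\|^2+2ac\|y_+\|^2-\frac{2a}{c+2a}\|u_+\|^2\\&\qquad+\|v_-+y_-\|^2+2ac\|y_-\|^2-\frac{2ac}{1+2ac}\|v_-\|^2\\&=\frac c{c+2a}\|u_++(c+2a)y_+\|^2+\frac1{1+2ac}\|v_-+(1+2ac)y_-\|^2\ \ge\ 0.\end{aligned}$$

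*Step 3: general $H$.* We use the standard dilation of a positive contraction to a projection [13]. Let $Q=(H-\mu I)/(L-\mu)$. Since $0\preceq Q\preceq I$, the matrix

$$\Pi=\begin{pmatrix}Q&(Q-Q^2)^{1/2}\\(Q-Q^2)^{1/2}&I-Q\end{pmatrix}$$

is an orthogonal projection. For $\tau>0$, set

$$\hat H=\mu I+(L-\mu)\Pi,\qquad\hat S=\operatorname{diag}(S,\mathrm i\tau I),\qquad\hat A=\hat H+\hat S,$$

and define $\hat W$ and $\hat P$ as in (1.5). Then $\lambda(\hat H)\subseteq\{\mu,L\}$. The leading blocks of $\hat A$ and $\hat W$ are $A$ and $W$, and $\hat W$ does not depend on $\tau$.

The Schur complement of $A$ in $\hat A$ is $\mathrm i\tau I$ plus a constant matrix. Hence $\hat A$ is nonsingular for large $\tau$, and

$$\hat A^{-1}\to\operatorname{diag}(A^{-1},0),\qquad\hat P^{-1}\to\operatorname{diag}(P^{-1},0)\qquad(\tau\to\infty).$$

Applying Step 1 to $\hat A$ and taking inverses gives $\hat A^{-1}\hat W\hat A^{-*}\succeq(1+\gamma)^{-1}\hat P^{-1}$. In the limit, the leading blocks give $N^{-1}\succeq(1+\gamma)^{-1}P^{-1}$, which is the upper bound.

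If $s<\sigma_{\min}(A)$, then $\|\hat A^{-1}\|<1/s$ for large $\tau$. Step 2 then applies to $\hat A$, and the same limit gives $N^{-1}\preceq(1-\gamma)^{-1}P^{-1}$. The case $s=\sigma_{\min}(A)$ follows because $N$, $P$, and $\gamma$ are continuous in $s$. ∎

We can now prove the main theorem. As in [3], errors are measured in a norm of the form $|||x|||=\|(\beta I+S)x\|$.

**Theorem 2.3.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular and let (1.3) hold.*

1. *The stationary LSHSS iteration converges to $x_\star$ for every initial vector and every $s>0$.*
2. *If $s\le\sigma_{\min}(A)$, then the spectral radius of its iteration matrix equals the number $r$ in (1.4).*
3. *If $s\le\sigma_{\min}(A)$, then the Chebyshev version satisfies*

$$|||x^{(k)}-x_\star|||\le\frac{2r^k}{1+r^{2k}}\,|||x^{(0)}-x_\star|||,\qquad k=0,1,2,\ldots.\tag{2.8}$$

*Proof.* Let $B=P^{-1}N$ and $e^{(k)}=x^{(k)}-x_\star$. Then

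$$e^{(k+1)}=\omega_{k+1}(I-B)e^{(k)}+(1-\omega_{k+1})e^{(k-1)}.$$

Since $|||x|||^2=(\beta^2+t^2)\,x^*Px$, the matrix $B$ is self-adjoint in the inner product of this norm. By Lemma 2.2 and $N\succ0$, its eigenvalues lie in $(0,1+\gamma]\subset(0,2)$. They lie in $[1-\gamma,1+\gamma]$ if $s\le\sigma_{\min}(A)$.

The iteration matrix of the stationary version is

$$\begin{pmatrix}(1+r^2)(I-B)&-r^2I\\I&0\end{pmatrix}.$$

Its eigenvalues are the roots of $\zeta^2-(1+r^2)(1-\lambda)\zeta+r^2$ with $\lambda\in\lambda(B)$. Since $r^2<1$ and $|1-\lambda|<1$, both roots lie in the open unit disk. If $|1-\lambda|\le\gamma=2r/(1+r^2)$, the discriminant is nonpositive, and both roots have modulus $r$. This proves parts 1 and 2.

Let $T_k$ be the Chebyshev polynomial of degree $k$. Then $T_k(1/\gamma)=(r^k+r^{-k})/2$, so the Chebyshev weights are $\omega_{k+1}=2T_k(1/\gamma)/(\gamma T_{k+1}(1/\gamma))$ for $k\ge1$. The three-term recurrence for $T_k$ gives

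$$e^{(k)}=\frac{T_k((I-B)/\gamma)}{T_k(1/\gamma)}\,e^{(0)}.$$

As $|T_k|\le1$ on $[-1,1]$, (2.8) follows. ∎

The next corollary turns $r$ into an iteration count and compares it with (1.2).

**Corollary 2.4.** *Let (1.3) hold with $s\le\sigma_{\min}(A)$, and put $\mu_-=\max\{0,-\mu\}$.*

(a) *The Chebyshev version reduces the error in the norm $|||\cdot|||$ by a factor $\varepsilon\in(0,1)$ once*

$$k\ge\left(\frac12+\frac{\sqrt{(L-\mu)(s+\mu_-)}}s\right)\ln\frac2\varepsilon.$$

*In particular, if $H\succeq0$ and $H\ne0$, then with $\mu=0$, $L=\|H\|$, and $s=\sigma_{\min}(A)$ it suffices that*

$$k\ge\Big(\tfrac12+\sqrt{\|H\|\,\|A^{-1}\|}\Big)\ln\frac2\varepsilon.$$

(b) *If $\mu>0$, then*

$$r\le\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

*The inequality is strict exactly when $s(s+L-\mu)>2\mu L$, and hence whenever $s\ge2\mu$.*

*Proof.* (a) From $\ln(1/r)\ge2(1-r)/(1+r)$ we get

$$\frac1{\ln(1/r)}\le\frac{\sec2\phi+\tan2\phi}2\le\frac12+\tan2\phi.$$

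Put $\Delta=L-\mu$, so that $\tan^22\phi=t^2\Delta^2/(t^2+\mu L)^2$. If $\mu\ge0$, then $t^2\le t^2+\mu L$, and (2.1) gives $\tan^22\phi\le\Delta/s$. If $\mu<0$, then $t^2\le(s+\mu_-)(s+\Delta)$, and (2.1) gives $\tan^22\phi\le\Delta(s+\mu_-)/s^2$. Now apply (2.8).

(b) By (1.4), $1/r-r\ge4\sqrt{\mu L}/\Delta$, with equality exactly when $t^2=\mu L$. The right side is the value of the decreasing function $\rho\mapsto1/\rho-\rho$ at the number (1.2). Finally, $t^2>\mu L$ is equivalent to $s(s+\Delta)>2\mu L$. ∎

For $\mu>0$ we always have $\sigma_{\min}(A)\ge\mu$. The choice $s=\mu$ is therefore admissible, and it reproduces the factor (1.2).

Some change of the HSS iteration is needed to gain from a larger $s$ in general. The normal matrix $\operatorname{diag}(\mu,L)+\mathrm isI$ has smallest singular value at least $s$, but its HSS iteration matrix has spectral radius $\sigma(\alpha)$ for every $\alpha>0$.

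## 3. Optimality of the convergence factor

For a matrix $X$ and a subspace $\mathcal V$, let $\mathbb C[X]\mathcal V$ be the smallest $X$-invariant subspace containing $\mathcal V$. It contains $f(X)v$ for every matrix function $f(X)$ and every $v\in\mathcal V$. Define

$$\mathcal V_0=\mathbb C[S]\operatorname{span}\{b\},\qquad\mathcal U_k=\mathbb C[H]\mathcal V_k,\qquad\mathcal V_{k+1}=\mathbb C[S]\mathcal U_k.$$

We call a method an *alternating splitting method* if, started from zero, it has $x^{(k)}\in\mathcal V_k$ for all $k$. In one step such a method may perform any number of products and shifted solves with $H$, followed by any number with $S$. All shifts and coefficients may depend arbitrarily on the data.

The LSHSS iteration belongs to this class. Indeed, if $x^{(k)}\in\mathcal V_k$, then $b-Ax^{(k)}$ and $y^{(k)}$ lie in $\mathcal U_k$, and so $A^*y^{(k)}$ and $z^{(k)}$ lie in $\mathcal V_{k+1}$. The same reasoning covers HSS with unequal, complex, or varying shifts, inexact HSS with unpreconditioned inner Krylov solvers, and GMRES with the HSS preconditioner. It does not cover methods that use further matrices, such as incomplete factorizations.

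Fix $\mu$, $L$, and $s$ with $-L\le\mu<L$ and $s>0$, and let

$$\mathcal E_k=\sup_{A,b}\ \min_{x\in\mathcal V_k}\frac{|||x-x_\star|||}{|||x_\star|||}.$$

The supremum is over all dimensions, all $b\ne0$, and all $A$ with $\mu I\preceq H\preceq LI$ and $\sigma_{\min}(A)\ge s$.

**Theorem 3.1.** *For all such $\mu$, $L$, $s$ and all $k\ge0$,*

$$r^{k+1}\le\mathcal E_k\le2r^k.$$

*Hence $\lim_{k\to\infty}\mathcal E_k^{1/k}=r$. The lower bound remains true if $A$ is restricted to real tridiagonal matrices with $S^2=-t^2I$.*

The proof uses a tridiagonal system with a geometrically decaying solution, as is customary for lower bounds in optimization [16]. The device of dividing such a chain into two block diagonal halves appears in Arjevani and Shamir [1].

*Proof.* The upper bound follows from (2.8). For the lower bound, let $n=2p$ with $p>k+1$, and put

$$m=\frac{L+\mu}2\ge0,\qquad d=\frac{L-\mu}2>0,\qquad\vartheta=\frac{tm}{t+dr}.$$

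Define

$$S=\operatorname{diag}(K,\ldots,K),\qquad H=\operatorname{diag}(m,C,\ldots,C,\vartheta),\qquad K=\begin{pmatrix}0&t\\-t&0\end{pmatrix},\quad C=\begin{pmatrix}m&d\\d&m\end{pmatrix},$$

with $p$ copies of $K$ and $p-1$ copies of $C$.

The eigenvalues of $C$ are $\mu$ and $L$. We have $\vartheta\le m$, and $\vartheta-\mu=d(t-\mu r)/(t+dr)\ge0$ because $t\ge\max\{\mu,0\}$. Thus $\mu I\preceq H\preceq LI$.

To bound $\sigma_{\min}(A)$, take $v=Su$ and $\eta=1/(s+L)$ in (2.3). The left side is $2\|Su\|^2$, and the right side is at most

$$(s+L)(s-\mu)\|u\|^2+\|Su\|^2\le2\|Su\|^2,\tag{3.1}$$

since $\|Su\|=t\|u\|$. By Lemma 2.1, $\sigma_{\min}(A)\ge s$.

Define $x_\star$ by

$$(x_\star)_{2j-1}=(-r)^{j-1}m,\qquad(x_\star)_{2j}=(-r)^{j-1}(t+dr),\qquad j=1,\ldots,p,$$

and let $b=Ax_\star$. For $1\le j<p$, we have

$$\begin{aligned}b_{2j}&=(-r)^{j-1}\big[-tm+m(t+dr)-drm\big]=0,\\ b_{2j+1}&=(-r)^{j-1}\big[(d-tr)(t+dr)-rm^2\big]\\&=(-r)^{j-1}\big[dt(1-r^2)-r(t^2+\mu L)\big]=0,\end{aligned}$$

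where the last equality is (1.4). The choice of $\vartheta$ gives $b_{2p}=0$. Hence $b$ is a nonzero multiple of the first coordinate vector $e_1$.

The space $\operatorname{span}\{e_1,\ldots,e_j\}$ is invariant under $S$ for even $j$ and under $H$ for odd $j$. By induction, $\mathcal V_k\subseteq\operatorname{span}\{e_1,\ldots,e_{2k+2}\}$. Since $S^2=-t^2I$, the norm $|||\cdot|||$ is a multiple of the Euclidean norm. Every $x\in\mathcal V_k$ therefore satisfies

$$\frac{|||x-x_\star|||^2}{|||x_\star|||^2}\ge\frac{r^{2k+2}-r^{2p}}{1-r^{2p}}.$$

Letting $p\to\infty$ completes the proof. ∎

In particular, the threshold in Corollary 2.4(b) is exact. If $s(s+L-\mu)\le2\mu L$, then no alternating splitting method has a worst-case factor below (1.2).

Theorem 3.1 also settles what can be gained from a lower bound $\sigma_{\min}(S)\ge t_0$ when $\mu>0$. Choose $s\ge\mu$ with $(s-\mu)(s+L)=t_0^2$. The argument in (3.1) shows that $\sigma_{\min}(A)\ge s$, so Theorem 2.3 applies. The matrices constructed above have $\sigma_{\min}(S)=t\ge t_0$, so $r$ is optimal for this smaller class as well. Theorem 2.3 attains the same factor under the weaker hypothesis $\sigma_{\min}(A)\ge s$, which in general allows $S$ to be singular.

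## 4. The inexact LSHSS iteration

The system $A^*\widetilde W^{-1}Ax=A^*\widetilde W^{-1}b$ has the solution $x_\star$ for every Hermitian positive definite $\widetilde W$. Both solves in (1.6) may therefore be replaced by fixed positive definite approximations, such as a symmetric multigrid cycle. We state the result for CG acceleration, which needs no weights $\omega_k$.

**Theorem 4.1.** *Let (1.3) hold with $s\le\sigma_{\min}(A)$. Let $\widetilde W$ and $\widetilde P$ be fixed Hermitian positive definite matrices with*

$$c_1\widetilde W\preceq W\preceq c_1\kappa_W\widetilde W,\qquad c_2\widetilde P\preceq P\preceq c_2\kappa_P\widetilde P$$

*for some $c_1,c_2>0$. Apply the CG method with preconditioner $\widetilde P$ to $A^*\widetilde W^{-1}Ax=A^*\widetilde W^{-1}b$. Then*

$$\|\widetilde W^{-1/2}(b-Ax^{(k)})\|\le2\Big(\frac{\chi-1}{\chi+1}\Big)^k\|\widetilde W^{-1/2}(b-Ax^{(0)})\|,\qquad\chi=\sqrt{\kappa_W\kappa_P}\ \frac{1+r}{1-r}.$$

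*For exact solves, $(\chi-1)/(\chi+1)=r$.*

*Proof.* By Lemma 2.2,

$$c_1c_2(1-\gamma)\widetilde P\preceq A^*\widetilde W^{-1}A\preceq c_1c_2\kappa_W\kappa_P(1+\gamma)\widetilde P.$$

Since $(1+\gamma)/(1-\gamma)=(1+r)^2/(1-r)^2$, the ratio of the extreme eigenvalues of the preconditioned matrix is at most $\chi^2$. For such a matrix, $k$ CG steps multiply the energy norm of the error by at most $2((\chi-1)/(\chi+1))^k$; see [11, Chapter 3]. Here the energy norm of the error is the weighted residual norm in the statement. ∎

Thus inner solvers of fixed relative quality change the bound on the number of steps only by a constant factor, however close $r$ is to 1. By contrast, the sufficient condition in [3, Theorem 3.2], which allows more general inner solvers, requires tolerances that shrink with $1-\sigma(\alpha)$.

**Computational complexity.** A step of (1.6) needs one product with $A$, one with $A^*$, one solve with $W$, and one with $P$. It stores a fixed number of vectors. The matrix $W$ is a scaled and shifted copy of $H$, and

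$$P^{-1}=\frac{\beta^2+t^2}{2\beta}\big[(\beta I+S)^{-1}+(\beta I+S)^{-*}\big].$$

The two solves on the right are independent and share one factorization. A step therefore uses three shifted solves, against two for HSS. With iterative inner solvers, one should also allow for the fact that $W$ can be worse conditioned than $\alpha^*I+H$. When $t^2=\mu L$, HSS attains the same factor at lower cost.

## 5. Application to the model convection-diffusion equation

We take the model problem of [3, section 4] and add a reaction term that can make $H$ indefinite:

$$-(u_{xx}+u_{yy}+u_{zz})+q(u_x+u_y+u_z)-\nu u=f$$

on the unit cube, with Dirichlet boundary conditions and $q>0$. Let there be $\ell$ interior grid points in each direction. Put $h=1/(\ell+1)$, and let $R=qh/2$ be the mesh Reynolds number. The seven-point discretization gives

$$A=A_0-\nu h^2I,\qquad A_0=T\otimes I\otimes I+I\otimes T\otimes I+I\otimes I\otimes T,$$

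where $T=\operatorname{tridiag}(-g-R,\ 2g,\ -g+R)$. Here $g=1$ for centered differences and $g=1+R$ for upwind differences.

**Theorem 5.1.** *Let $0\le\nu\le q/2$, and assume $R\le1$ for the centered scheme. Take $\mu=-\nu h^2$, $L=12g-\nu h^2$, and $s=Rh$. Then the Chebyshev LSHSS iteration reduces the error in the norm $|||\cdot|||$ by a factor $\varepsilon\in(0,1)$ once*

$$k\ge\left(\frac12+\sqrt{\frac{24g}{Rh}}\right)\ln\frac2\varepsilon.$$

*Proof.* The spectrum of the Hermitian part of $A_0$ lies in $[0,12g]$. Since $\nu h^2\le Rh\le g$, condition (1.3) holds, with $L-\mu=12g$ and $\mu_-\le s$.

Because $R\le g$, the off-diagonal entries of $A_0$ are nonpositive. Let $\mathbf 1$ denote a vector of ones, and let $v=(1,2,\ldots,\ell)^T$. Entrywise, $T\mathbf 1\ge0$ and $Tv\ge2R\,\mathbf 1$. Hence

$$A_0(v\otimes\mathbf 1\otimes\mathbf 1)\ge2R\,\mathbf 1.$$

A matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector has a nonnegative inverse [5, Chapter 6]. It follows that $\|A_0^{-1}\|_\infty\le\ell/(2R)$.

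Reversing the order of the unknowns turns $A_0$ into $A_0^T$. The same bound therefore holds in the 1-norm, and hence in the spectral norm. Thus

$$\sigma_{\min}(A)\ge\frac{2R}\ell-\nu h^2\ge Rh=s,$$

and Corollary 2.4(a) applies. ∎

At a fixed mesh Reynolds number, this gives $O(h^{-1/2})$ steps per digit. For $\nu=0$, the condition number of $H$ is $\cot^2(\pi h/2)$, so (1.2) guarantees only $O(h^{-1})$ steps. For $\nu>3g\pi^2$, the matrix $H$ has a negative eigenvalue, and (1.2) does not apply.

This is a comparison of guaranteed bounds. The experiments in [3] show that HSS with a tuned shift can be faster than its bound. For fixed $q$ and $h\to0$, both bounds are of order $h^{-1}$.

## 6. Conclusion and remarks

Given an interval containing the spectrum of $H$ and a positive lower bound for $\sigma_{\min}(A)$, the best worst-case convergence factor of an alternating splitting method is the number $r$ in (1.4). The iteration (1.6) attains it, whether or not $H$ is definite. The factor of Bai, Golub, and Ng is the special case $t^2=\mu L$.

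The optimality statement counts alternations between $H$ and $S$. It does not determine the best factor per individual shifted solve, or the best factor when $\|S\|$ is known to be smaller than $t$. All results assume exact arithmetic, and we report no numerical experiments.

## Appendix

The following inequalities were used in Step 2 of the proof of Lemma 2.2.

**Lemma A.1.** *Let $0<a<1$ and $0<c\le1$, and let $\mu$ and $L$ be given by (2.5). If $\eta>0$ satisfies $\eta(\eta+\mu+L)=1$, then*

$$\frac{L-\mu}\eta\le\frac{1+c^2}{c(c+2a)},\qquad(L-\mu)\eta\le\frac{1+c^2}{1+2ac}.$$

*Proof.* With $D=(a+c)(1+ac)$, we have

$$L-\mu=\frac{(1-a^2)(1+c^2)}D,\qquad L+\mu=\frac{(1+a^2)(1-c^2)}D\ge0.$$

Put $\eta_0=(1-a^2)c(c+2a)/D$. The two claims are equivalent to

$$\eta\ge\eta_0\qquad\text{and}\qquad\frac1\eta\ge\frac{(1-a^2)(1+2ac)}D.$$

Expanding gives

$$D(\eta_0+\mu+L)=(1-a^2)(1+2ac)+2a^2(1-c^2).\tag{A.1}$$

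The right side is at most $1+a^2+2ac$, and $(1-a^2)(1+a^2+2ac)\le1+2ac$. Therefore

$$D^2\eta_0(\eta_0+\mu+L)\le c(c+2a)(1+2ac)\le(a+c)^2(1+ac)^2=D^2.$$

The function $\xi\mapsto\xi(\xi+\mu+L)$ is increasing for $\xi>0$, so $\eta_0\le\eta$. Consequently,

$$\frac1\eta=\eta+\mu+L\ge\eta_0+\mu+L,$$

and the second claim follows from (A.1) and $c\le1$. ∎
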